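# A Phase Transition for Implicit MCSP and Circuit Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the complexity of approximating the circuit size of a succinctly given $n$-variate boolean function depends on the approximation factor. The function must be computed on every input. It may be given by a sampler of its graph, as in the Implicit Minimum Circuit Size Problem (ImpMCSP) of Goldberg, Juvekar and Kabanets (ECCC 2026), or by a circuit, as in the Minimum Equivalent Circuit problem (MEC). For both problems, we show that

1. approximation within any polynomially bounded factor $\Omega(n/\log n)$ is complete for $\mathsf{promise\text{-}S_2P}$ under deterministic many-one reductions, and
2. approximation within $n^{1-\varepsilon}$ is $\Sigma_2^p$-complete under randomized many-one reductions, for every $0<\varepsilon<1$.

The upper bounds are unconditional. Hardness in item (1) assumes

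- (CRYPTOGRAPHY) witness encryption, non-interactive witness-indistinguishable proofs, and commitments,
- (PROOF COMPLEXITY) that no proof system is infinitely-often subexponentially optimal, and
- (CIRCUIT COMPLEXITY) the non-uniform Exponential Time Hypothesis.

Item (2) also needs near-exponential proof lower bounds and near-maximum circuit lower bounds for $\mathsf{P^{NP}}$.

Under these assumptions, the $\mathsf{ZPP^{NP}}$ algorithm of Bshouty et al. (JCSS 1996) is optimal in two respects. Its ratio $O(n/\log n)$ cannot be improved to $n^{1-\varepsilon}$ unless the polynomial hierarchy collapses. Its queries cannot be made non-adaptive, for any polynomial ratio, unless $\mathsf{P^{NP}}\subseteq\mathsf{BPP}^{\mathsf{NP}}_{\|}$.

# 1 Introduction

The difficulty of computing the circuit complexity of a function depends on how the function is presented. With a truth table, we get the problem MCSP, which lies in NP. With a circuit, we get MEC, which Gajulapalli [Gaj26] recently proved $\Sigma_2^p$-complete.

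Goldberg, Juvekar and Kabanets [GJK26] introduced a third presentation. An instance of ImpMCSP is a circuit whose range is the graph $\{(x,f(x))\}$ of a total function $f$. They show, under cryptographic and proof complexity assumptions, that a version with a subexponential gap is NP-hard. Their reduction is *half-Levin*: it efficiently turns a satisfying assignment into a small circuit.

**Exact computation with a size gap.** The no-instances in [GJK26] are hard on average, which puts that problem in promise-MA. Suppose instead that we keep the gap in size but ask about circuits that are correct everywhere. The evident upper bound is then $\Sigma_2^p$. Appendix A of [GJK26] considers this variant for the slightly more general problem Total-Learn. It proves coNP-hardness for every polynomial gap and conjectures $\Sigma_2^p$-hardness.

We ask the following question.

> *At what approximation factor does the problem stop being $\Sigma_2^p$-hard, and for which class is it complete beyond that point?*

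We find that the transition occurs at factor $n^{1-o(1)}$, where $n$ is the number of variables. Beyond it, the problem captures symmetric alternation, the class $\mathsf{S_2P}$ of [Can96; RS98]. Recall that $\mathsf{P^{NP}}\subseteq\mathsf{S_2P}\subseteq\mathsf{ZPP^{NP}}$ [RS98; Cai07].

## 1.1 Our Results

We begin with the assumptions. Definitions are given in Section 2.

**Cryptography.** By (CRYPTO) we mean that three primitives exist with security against polynomial-size circuits: witness encryption, a non-interactive witness-indistinguishable proof system (NIWI), and a perfectly binding non-interactive commitment.

All three follow from the assumptions of [GJK26, Corollary 39]. These are subexponentially secure indistinguishability obfuscation ($i\mathcal O$), the assumption (PC) below, and promise-BPP $=$ promise-P. The commitment appears in the proof of their Lemma 29.

**Proof complexity.** We use two versions of the conjecture that optimal proof systems do not exist [KP89].

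- (PC) For every propositional proof system, there are $\gamma>0$ and a P-uniform sequence of unsatisfiable formulas $\psi_r$ of length $r$ whose refutations need size $2^{r^\gamma}$ for all large $r$.
- (STRONG PC) For every proof system and *every* $\gamma<1$, there is such a sequence.

By [GJK26, Theorem 11], (PC) is equivalent to the proof complexity assumption of that paper.

**Circuit complexity.** We use two lower bounds.

- (ETH) There is $\delta>0$ such that, for all large $v$, no circuit of size $2^{\delta v}$ decides satisfiability of 3-CNFs on $v$ variables.
- (NEAR-MAX) For every $\xi>0$, $\mathsf{P^{NP}}\not\subseteq\mathsf{io\text{-}SIZE}[2^{(1-\xi)\ell}]$, where $\ell$ is the input length.

The second is a variant of an assumption of Hirahara and Ilango [HI25], who need size $\Omega(2^\ell/\ell)$ for $\mathsf{P^{NP}}/\mathsf{poly}$. We need a smaller bound, but for a uniform class.

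In the theorems below, $\mathsf{Gap}_\rho$ denotes the task of distinguishing circuit complexity at most $s$ from circuit complexity greater than $\rho s$.

**Theorem 1** (Upper bound)**.** *Let $\alpha>0$ be any constant and let $\rho\ge\alpha n/\log n$. Then $\mathsf{Gap}_\rho$-ImpMCSP and $\mathsf{Gap}_\rho$-MEC are in $\mathsf{promise\text{-}S_2P}$. This remains true for samplers that are partial or have inconsistent labels.*

**Theorem 2** (Large factors)**.** *Let $\rho\le(n+s)^{O(1)}$. The following are hard for $\mathsf{promise\text{-}S_2P}$ under deterministic polynomial-time many-one reductions:*

1. *$\mathsf{Gap}_\rho$-ImpMCSP, assuming subexponentially secure $i\mathcal O$ and NIWI, and* (PC)*;*
2. *$\mathsf{Gap}_\rho$-MEC, and hence $\mathsf{Gap}_\rho$-ImpMCSP, assuming* (CRYPTO)*,* (PC) *and* (ETH)*.*

The assumptions in item (1) are exactly those under which [GJK26, Theorem 40] proves NP-hardness.

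**Theorem 3** (Small factors)**.** *Assume* (CRYPTO)*,* (STRONG PC)*,* (ETH) *and* (NEAR-MAX)*. For every $0<\varepsilon<1$, $\mathsf{Gap}_{n^{1-\varepsilon}}$-MEC and $\mathsf{Gap}_{n^{1-\varepsilon}}$-ImpMCSP are $\Sigma_2^p$-hard under randomized polynomial-time many-one reductions with one-sided error.*

**Consequences.** The conjecture in [GJK26, Appendix A] depends on the gap. It is false for factors $\Omega(n/\log n)$, unless the polynomial hierarchy collapses (Corollary 9). For example, it fails for size $s$ versus $s^2$ when $s\ge n$. It is true for factor $n^{1-\varepsilon}$ under the assumptions of Theorem 3.

Aaronson [Aar06] asked whether minimum circuit size can be approximated with non-adaptive NP queries. He gave an oracle relative to which it cannot, and offered this as possible evidence that the right class is $\mathsf{P^{NP}}$. Theorem 2 gives a conditional answer without oracles: such an algorithm, for any polynomial factor, would put all of $\mathsf{P^{NP}}$ in $\mathsf{BPP}^{\mathsf{NP}}_{\|}$.

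## 1.2 Comparison to Related Work

**Exact minimization.** The $\Sigma_2^p$-completeness result of [Gaj26] is unconditional. It concerns saving a single gate and gives no multiplicative gap. For formulas, exact $\Sigma_2^p$-completeness is due to [BU11] under Turing reductions and to [Jaa26] under many-one reductions. Umans [Uma99] proved $\Sigma_2^p$-hardness of approximation for DNF minimization and for succinct set cover.

**Approximate minimization.** For general circuits and polynomial factors, the hardness results we know of lie at the first level of the hierarchy. They are the coNP-hardness and the conditional NP-hardness in [GJK26]. The latter does not apply to MEC, because its no-instances have no polynomial-size circuits. For truth tables, [HI25] obtain conditional NP-hardness for a constant factor under quasipolynomial-time reductions.

**Upper bounds.** Theorem 1 adapts known arguments, and we include it to fix the location of the transition. Bshouty et al. [Bsh+96] achieve ratio $O(n/\log n)$ in $\mathsf{ZPP^{NP}}$. Lipton and Young [LY94] show that hard functions have short lists of counterexamples. Fortnow et al. [FIKU08] connect this kind of learning to succinct zero-sum games, whose approximation they prove complete for $\mathsf{promise\text{-}S_2P}$. Our contributions are the two hardness theorems.

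## 1.3 Our Techniques

**Proof sketch of Theorem 2.** In an $\mathsf{S_2P}$ problem, either one $y$ satisfies $\varphi(y,z)$ for all $z$, or one $z$ falsifies it for all $y$. We apply a half-Levin reduction to every formula $\varphi(\cdot,z)$ at once, making $z$ an input of the function. In the first case, one circuit holding $y$ runs the witness map and computes every restriction. In the second case, some restriction is hard.

For MEC, we also need a large explicit circuit for the function. So each input contains two witness encryptions of the label. One is under $\varphi(\cdot,z)$. The other is under a satisfiable 3-CNF on logarithmically many variables, which the large circuit solves by brute force. This second ciphertext acts as a time-lock puzzle, and its analysis follows an idea of [Bit+16].

As in [NY90], a proof certifies that the ciphertexts agree. The proof must be perfectly sound and must not help a small circuit. For this we use the method of Ilango [Ila25], which builds on [FLS90; KZ20] and was applied to ImpMCSP in [GJK26]. The proof could be simulated if a certain formula $\psi$ were satisfiable. A circuit that exploits the proof therefore yields a short refutation of $\psi$.

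**Proof sketch of Theorem 3.** Now the label is encrypted in $K$ slots. Opening slot $i$ requires a table of about $L$ bits, taken from a hard function in $\mathsf{P^{NP}}$. Charging for a set cover through incompressible tables is an idea from [Ila20; Hir22], and cryptography is combined with such reductions in [HIR25; HI25].

In the spirit of [Uma99], we associate a few slots with each $y$. An input may leave a set $A$ of slots empty, provided it refutes every $y$ whose slots all lie in $A$. If some $y$ is irrefutable, its few tables always suffice. Otherwise, an input can empty the slots whose tables a circuit knows, so the circuit must know nearly all $K$ tables.

Three ingredients make this work with input length close to $K$:

- a prefix-hashing code, for which $O(K)$ refutations suffice;
- a consistency proof whose length is linear in $K$ and $|\psi|$;
- a procedure that recovers entire tables from a circuit while storing few of its inputs.

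Checking a circuit against all sets $A$ takes time at least $2^{\Omega(K)}$, while $|\psi|$ must be close to $K$. This is why we need (STRONG PC).

**Remainder of the paper.** Section 2 gives definitions. Section 3 proves Theorem 1. Section 4 builds the consistency proofs. Sections 5 and 6 prove Theorems 2 and 3, and Section 7 lists open questions.

# 2 Preliminaries

## 2.1 Basics

Circuits have fan-in two, their size is the number of gates, and constants are free. Hardwired constants appear verbatim in a circuit's description. A 3-CNF on $v$ variables is encoded by an $O(v^3)$-bit indicator vector of its clauses. Logarithms are base 2.

**Definition 4** (Symmetric alternation)**.** A promise problem is in $\mathsf{promise\text{-}S_2P}$ if its instances can be mapped in polynomial time to circuits $\varphi(y,z)$ such that $\exists y\forall z\ \varphi(y,z)=1$ on yes-instances and $\exists z\forall y\ \varphi(y,z)=0$ on no-instances.

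**Lemma 5** ([Kre88])**.** *For every $H\in\mathsf{P^{NP}}$, there are a polynomial $q$ and a polynomial-time predicate $Q$ with the following property. For every $x$, the set $\{w\in\{0,1\}^{q(|x|)}:Q(x,w)\}$ is nonempty, and $H(x)$ is the last bit of its lexicographically largest element.*

**Lemma 6** ([BFNW93])**.** *Suppose some language in EXP needs circuits of size $2^{\ell^{\Omega(1)}}$ at all large lengths $\ell$. Then the acceptance probability of a circuit can be estimated within $0.01$ in deterministic quasipolynomial time.*

Under (ETH), a padded version of 3-SAT is such a language.

## 2.2 Proof complexity

The next lemma is the form in which we use the method of [Ila25].

**Lemma 7** (Hard formulas)**.** *Let $\mathcal N$ be a nondeterministic machine that accepts only finitely many satisfiable formulas. Under* (PC)*, there are $\gamma>0$ and a P-uniform sequence of unsatisfiable formulas $\psi_r$ of length $r$ such that, for all large $r$, $\mathcal N$ has no accepting computation on $\psi_r$ of length at most $2^{r^\gamma}$. Under* (STRONG PC)*, any $\gamma<1$ may be prescribed.*

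*Proof.* Define a proof system in which a refutation of $\psi$ is either its truth table or the tableau of an accepting computation of $\mathcal N$ on $\psi$. Disallow the second kind for the finitely many exceptions. This system is sound and complete. Tableaux have size polynomial in the computation length, so it suffices to take $\gamma$ slightly below the exponent provided by the assumption. □

## 2.3 Cryptography

A *statement* is a circuit $\sigma$ with its description padded to $\lambda$ bits. A *witness* is an input satisfying it. Distributions are *indistinguishable* if, for every polynomial size bound in $\lambda$, the best distinguishing advantage is negligible in $\lambda$, uniformly over the statements and witnesses involved.

- **Witness encryption** [Gar+13] is a pair of polynomial-time algorithms. If $\sigma(w)=1$, then $\mathsf{Dec}(\sigma,w,\mathsf{Enc}(\sigma,b))=b$ always. If $\sigma$ is unsatisfiable, then $\mathsf{Enc}(\sigma,0)$ and $\mathsf{Enc}(\sigma,1)$ are indistinguishable. Decryption is deterministic.
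- A **NIWI** for NP has an efficient prover, a deterministic efficient verifier, perfect completeness and perfect soundness. Proofs of one assertion made from two different witnesses are indistinguishable.
- A **commitment** is an efficient randomized algorithm for which $\mathsf{Com}(0)$ and $\mathsf{Com}(1)$ are indistinguishable and have disjoint supports.

## 2.4 Implicit MCSP

A *sampler* is a circuit $\mathcal E$ whose outputs, called *examples*, lie in $\{0,1\}^n\times\{0,1\}$. A circuit $C$ is *consistent* with $\mathcal E$ if $C(x)=b$ for every example $(x,b)$. Let $\mathsf{CC}(\mathcal E)$ be the least size of a consistent circuit, or $\infty$ if there is none.

**Definition 8** (Gap problems)**.** Let $\rho=\rho(n,s)\ge1$. Given $(\mathcal E,1^s)$ with $s\ge1$, the task is to distinguish $\mathsf{CC}(\mathcal E)\le s$ from $\mathsf{CC}(\mathcal E)>\rho s$.

- In $\mathsf{Gap}_\rho$-ImpMCSP, the examples are promised to form the graph of a total function.
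- In $\mathsf{Gap}_\rho$-MEC, we are given a circuit $F$, and $\mathcal E$ is the map $x\mapsto(x,F(x))$.

The first problem is $\mathsf{Gap}_{g,1/2}$-ImpMCSP of [GJK26] with $g(s)=\rho s$, except that $s$ is part of the input. Both problems are in promise-$\Sigma_2^p$: guess a circuit, then check all examples.

# 3 Membership in Promise-$\mathsf{S_2P}$

*Proof of Theorem 1.* The string $y$ describes a circuit of size at most $s$. The string $z$ is a polynomially long list of inputs to $\mathcal E$. The predicate accepts if $y$ is well formed and labels the resulting examples correctly. On a yes-instance, a consistent circuit wins against every $z$.

On a no-instance, we need one short list that defeats every circuit of size $s$. If $n$ is below a suitable constant, list all examples. Otherwise, choose an odd $t=\Theta(n/\log n)$ small enough that the majority of $t$ circuits of size $s$ has size at most $\rho s$. Set
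$$\mu=\tfrac14\cdot2^{-2(n+1)/t}=n^{-O(1)}.$$

Let $V$ be any nonempty set of circuits of size at most $s$. We claim that some example is mislabeled by at least a $\mu$ fraction of $V$. If not, the majority of $t$ independent random members of $V$ errs on each example with probability less than $2^t\mu^{t/2}=2^{-(n+1)}$. By a union bound, some such majority is consistent with $\mathcal E$. This contradicts $\mathsf{CC}(\mathcal E)>\rho s$.

Start with all $2^{O(s\log(s+n))}$ circuits and repeatedly apply the claim to those not yet defeated. After $O(s\log(s+n)/\mu)$ examples, none remains. □

**Corollary 9.** *The problems in Theorem 1 are not $\Sigma_2^p$-hard under bounded-error randomized many-one reductions, unless the polynomial hierarchy collapses.*

*Proof.* The $\Pi_2^p$ condition $\forall z\exists y\ \varphi(y,z)=1$ separates their yes-instances from their no-instances. Repeating the reduction and fixing its coins would give $\Sigma_2^p\subseteq\Pi_2^p/\mathsf{poly}$, which collapses the hierarchy [Yap83]. □

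# 4 Consistency Proofs of Linear Length

Consider a list of $k$ *slots*. Each slot is either empty or holds a pair $(\sigma,c)$ of a statement and a ciphertext. Some positions are designated in advance as *marked*. The list *carries* the bit $b$ if, in every nonempty slot,

- $c$ is a possible output of $\mathsf{Enc}(\sigma,b)$, and
- $\sigma$ is satisfiable if the slot is marked.

An *opening* of the list consists of $b$, the encryption coins, and witnesses for the marked statements.

**Lemma 10** (Seals)**.** *Assume* (CRYPTO)*. There are an integer $a\ge1$ and polynomial-time algorithms $\mathsf{Seal}_\psi$ and $\mathsf{Ver}_\psi$, the latter deterministic, with the following properties. Here $\psi$ is any formula of length $r$, and $r,k\le\mathsf{poly}(\lambda)$.*

1. *Given a list and an opening, $\mathsf{Seal}_\psi$ outputs a string $\pi$ that $\mathsf{Ver}_\psi$ always accepts together with the list.*
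2. *If $\psi$ is unsatisfiable and $\mathsf{Ver}_\psi$ accepts a list with some $\pi$, then the list carries a bit.*
3. *If $\psi$ is satisfiable, there is a randomized circuit $\mathsf{Sim}$ that takes only the list as input. For every list and opening, its output is indistinguishable from that of $\mathsf{Seal}_\psi$.*

*The length of $\pi$ and the circuit sizes of $\mathsf{Ver}_\psi$ and $\mathsf{Sim}$ are at most $(r+k)\lambda^a$. Both $\mathsf{Enc}$ and $\mathsf{Dec}$ have circuits of size $\lambda^a$.*

*Proof.* Convert $\psi$ to an equisatisfiable 3-CNF with $O(r)$ clauses. A seal contains commitments
$$\kappa_{\rm bit}\leftarrow\mathsf{Com}(b),\qquad\kappa_{\rm sw}\leftarrow\mathsf{Com}(0),\qquad\kappa_j\leftarrow\mathsf{Com}(0)\ \text{ for each variable } j.$$
It also contains a separate NIWI proof of each of the following assertions.

- For each clause: $\kappa_{\rm sw}$ commits to 0, or the $\kappa_j$ of its variables commit to values satisfying the clause.
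- For each nonempty slot $(\sigma,c)$: $\kappa_{\rm sw}$ commits to 1, or $c$ encrypts under $\sigma$ a bit to which $\kappa_{\rm bit}$ commits and, if the slot is marked, $\sigma$ is satisfiable.

The algorithm $\mathsf{Seal}_\psi$ proves the first alternative for clauses and the second for slots. The verifier checks every proof. Each assertion has size a fixed polynomial in $\lambda$, which gives item (1) and the size bounds.

For item (2), suppose $\kappa_{\rm sw}$ commits to 1. Then it does not commit to 0, so each clause is satisfied by committed values. By perfect binding these values agree across clauses, contradicting unsatisfiability. Hence every nonempty slot satisfies its second alternative. The bit is the same for all slots, by the binding of $\kappa_{\rm bit}$.

For item (3), fix a satisfying assignment and change the seal in five stages.

1. Make the $\kappa_j$ commit to the assignment.
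2. Prove the clause assertions using the coins of the $\kappa_j$.
3. Make $\kappa_{\rm sw}$ commit to 1.
4. Prove the slot assertions using the coins of $\kappa_{\rm sw}$.
5. Make $\kappa_{\rm bit}$ commit to 0.

Stages 1, 3 and 5 change commitments whose coins no proof currently uses, so hiding applies. Stages 2 and 4 exchange two valid witnesses, so witness indistinguishability applies. There are polynomially many individual changes. The final distribution does not use the opening, and $\mathsf{Sim}$ samples it with the assignment hardwired. □

# 5 $\mathsf{S_2P}$-Hardness for Large Factors

## 5.1 Lifting Half-Levin Reductions

**Definition 11.** A *$(T,S)$-reduction* is a deterministic polynomial-time map $R$ from circuits $\sigma$ with $m$-bit descriptions to samplers on $n(m)$ variables. For all large $m$, it must satisfy two conditions:

- there is one circuit $W$ of size at most $T(m)$ such that $W(\sigma,y,\cdot)$ is consistent with $R(\sigma)$ whenever $\sigma(y)=1$;
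- $\mathsf{CC}(R(\sigma))>S(m)$ whenever $\sigma$ is unsatisfiable.

**Lemma 12** (Lifting)**.** *Given a $(T,S)$-reduction $R$, every problem in $\mathsf{promise\text{-}S_2P}$ reduces in deterministic polynomial time to distinguishing $\mathsf{CC}(\mathcal E)\le T(m)$ from $\mathsf{CC}(\mathcal E)>S(m)$. Here $m$ is polynomial in the instance length, and $\mathcal E$ has at most $m+n(m)$ variables. If $R$ outputs samplers of total functions, or outputs circuits, then so does the new reduction.*

*Proof.* Take $\varphi$ from Definition 4. Let $\sigma_z$ be the description of $\varphi(\cdot,z)$, padded to a sufficiently large length $m$. Computing $\sigma_z$ from $z$ needs no gates. On input $(z,\omega)$, the sampler $\mathcal E$ computes $(x,b)=R(\sigma_z)(\omega)$ and outputs $((z,x),b)$. This preserves totality. If $R$ outputs circuits, use the circuit $(z,x)\mapsto R(\sigma_z)(x)$ instead.

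If $y$ satisfies every $\sigma_z$, then $(z,x)\mapsto W(\sigma_z,y,x)$ is consistent with $\mathcal E$. If some $\sigma_z$ is unsatisfiable, then fixing that $z$ in any consistent circuit gives a circuit consistent with $R(\sigma_z)$. Its size must exceed $S(m)$. □

*Proof of Theorem 2, item (1).* Under the stated assumptions, [GJK26, Theorem 40] gives a deterministic polynomial-time half-Levin reduction from SAT to ImpMCSP with any prescribed subexponential gap. In that construction, the number of variables depends only on the input length $m$ and is polynomially related to it. Taking the gap $s$ versus $s^{\log s}$ gives $S(m)=m^{\omega(1)}$.

Let $W$ run the witness map and evaluate the circuit it returns. Then $T(m)$ is polynomial, and Lemma 12 applies. □

## 5.2 Hardness of MEC

**Lemma 13.** *Assume* (CRYPTO)*,* (PC) *and* (ETH)*. There is a constant $a_1$ such that, for every constant $k\ge a_1$, there is a $(\lambda^{a_1},\lambda^k)$-reduction that outputs circuits on at most $\lambda^{a_1}$ variables. Here $\lambda=\lambda(m)\ge m$ is a polynomial depending on $k$.*

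*Proof.* Put $v=\lceil(k+1)\log\lambda/\delta\rceil$. We choose $\lambda(m)$ and an unsatisfiable formula $\psi$ of length $\lambda$ below.

The circuit $F_\sigma$ takes an input $(\chi,c_0,c_1,\pi)$, where $\chi$ is a 3-CNF on $v$ variables. It runs $\mathsf{Ver}_\psi$ on $\pi$ and the list consisting of the marked slot $(\chi,c_0)$ and the unmarked slot $(\sigma,c_1)$. On rejection it outputs 0. Otherwise it finds the first satisfying assignment $w_\chi$ of $\chi$ by exhaustive search and outputs $\mathsf{Dec}(\chi,w_\chi,c_0)$. This circuit can be built in time $\mathsf{poly}(\lambda)$.

**Completeness.** Every accepted list carries a bit $b$, and $F_\sigma$ outputs $b$. If $\sigma(y)=1$, then $\mathsf{Dec}(\sigma,y,c_1)=b$ as well. So $W$ need only verify the seal and decrypt $c_1$. With $\psi$ hardwired, its size is at most $\lambda^{a_1}$ for $a_1=a+2$. The same bound holds for the number of variables.

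**Soundness.** For any formula $\psi$ of length $\lambda$ and any satisfiable $\chi$, let $X(\chi,b)$ be the random input obtained by encrypting $b$ in both slots and sealing with the witness $w_\chi$. Call $C$ *good* for $(\psi,\sigma)$ if
$$\Pr[C(X(\chi,b))=b]\ge0.9\quad\text{for every satisfiable }\chi\text{ and every }b.$$

**Claim 14.** *For large $\lambda$, if $\psi$ is satisfiable and $\sigma$ is not, then no circuit of size $\lambda^k$ is good for $(\psi,\sigma)$.*

*Proof of Claim 14.* Suppose $C$ is good. Given $\chi$, choose a random bit $b$, sample $c_0\leftarrow\mathsf{Enc}(\chi,b)$ and $c_1\leftarrow\mathsf{Enc}(\sigma,0)$, and obtain $\pi$ from $\mathsf{Sim}$. Accept if $C(\chi,c_0,c_1,\pi)=b$.

If $\chi$ is satisfiable, this input is indistinguishable from $X(\chi,b)$. To see this, first replace the real seal by a simulated one, then change $c_1$ using the unsatisfiability of $\sigma$. So we accept with probability at least $0.8$.

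If $\chi$ is unsatisfiable, then $c_0$ hides $b$, and we accept with probability at most $0.6$.

Repeat the test $O(v^3)$ times and fix the coins. The result decides 3-SAT on $v$ variables in size $O(v^3\lambda^k)<2^{\delta v}$, contradicting (ETH). □

Define a nondeterministic machine $\mathcal N$ which does the following on input $\psi$, with $\lambda=|\psi|$.

1. Guess a statement $\sigma$ and check by exhaustive search that it is unsatisfiable.
2. Guess a circuit $C$ of size at most $\lambda^k$.
3. Using Lemma 6, estimate $\Pr[C(X(\chi,b))=b]$ for every satisfiable $\chi$ and every $b$. Accept if all estimates are at least $0.95$.

By Claim 14, $\mathcal N$ accepts only finitely many satisfiable formulas. Take $\gamma$ and $\{\psi_\lambda\}$ from Lemma 7, and set $\lambda=m^{\lceil2/\gamma\rceil}$ and $\psi=\psi_\lambda$. The definition of $\mathcal N$ does not depend on these choices.

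Suppose an unsatisfiable $\sigma$ with an $m$-bit description has $\mathsf{CC}(F_\sigma)\le\lambda^k$. A circuit computing $F_\sigma$ makes every probability in step 3 equal to 1. Thus $\mathcal N$ accepts $\psi_\lambda$ in time $2^{O(m)+\mathsf{polylog}(\lambda)}\le2^{\lambda^\gamma}$, which is impossible for large $m$. □

*Proof of Theorem 2, item (2).* Combine Lemmas 12 and 13. The resulting instances have $s=\lambda^{a_1}$ and $n\le2s$. Since $a_1$ is independent of $k$, we may choose $k$ so that $\lambda^k\ge\rho s$. □

# 6 $\Sigma_2^p$-Hardness for Small Factors

We reduce from deciding whether $\exists y\forall z\ \varphi(y,z)=1$. By padding, $y,z\in\{0,1\}^\lambda$ and $\varphi$ has size at most $\lambda$, where $\lambda$ is a sufficiently large power of two.

Fix an integer $u\ge\max\{10,6/\varepsilon\}$, and take $a$ from Lemma 10. Set
$$B=\lambda^{a+2},\qquad K=B^u,\qquad r=KB,\qquad L=K^{e_0},\qquad N=2^\ell=K^{e_1+3},$$
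$$v=\lceil(e_1+1)\log K/\delta\rceil,\qquad s=B^2L,\qquad S=KL/B^2.$$
The integers $e_1>e_0\ge5$ are absolute constants, fixed in Sections 6.1 and 6.3.

Apply (NEAR-MAX) with $\xi=1/(2u(e_1+3))$. We obtain $H\in\mathsf{P^{NP}}$ that has no circuit of size $N^{1-\xi}=N/\sqrt B$ at length $\ell$. Take $Q$ and $q=q(\ell)$ from Lemma 5. The quantities $\ell$, $q$ and $v$ are polylogarithmic in $\lambda$.

## 6.1 A Prefix-Hashing Code

Choose a $2K$-wise independent function $h$ from the nonempty strings of length at most $\lambda$ to $[K]^{3B}$. A random polynomial over a finite field gives such a function with a description of $O(KB\log K)$ bits.

For a string $y$, let $I(y)\subseteq[K]$ contain all entries of $h(y')$ for all nonempty prefixes $y'$ of $y$. Thus $|I(y)|\le3\lambda B$. A nonempty string $y$ *survives* a set $A\subseteq[K]$ if $I(y)\subseteq A$. Call $A$ *proper* if $|A|\le(1-1/B)K$.

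**Lemma 15.** *With probability at least $1-2^{-K}$ over $h$, every proper set has fewer than $2K$ survivors.*

*Proof.* The survivors and the empty string form a rooted subtree of the binary tree. If there are at least $2K$ survivors, this tree contains a rooted subtree with exactly $2K$ non-root nodes. The number of such subtrees is at most the Catalan number $C_{2K+1}\le4^{2K}$.

For a fixed node, all entries of its hash lie in $A$ with probability at most $(1-1/B)^{3B}<1/8$. By $2K$-wise independence, a union bound over sets and subtrees gives $2^K4^{2K}8^{-2K}=2^{-K}$. □

For $\mathbf z=(z_1,\dots,z_{2K})$, call $(A,\mathbf z)$ *admissible* if

- $A$ has fewer than $2K$ survivors, and
- each survivor $y$ of length $\lambda$ has $\varphi(y,z_j)=0$ for some $j$.

Admissibility is decided by a tree search that stops at $2K$ survivors. This is one fixed polynomial-time algorithm, and its input $(\varphi,h,A,\mathbf z)$ has length at most $K^2$. Fix $e_0\ge5$ so that it has circuits of size $K^{e_0}=L$.

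## 6.2 The Reduction

Divide the $N$ inputs of $H$ into $M=N/L$ blocks, writing an input as $(\beta,p)\in[M]\times[L]$. Choose $\boldsymbol\beta=(\beta_1,\dots,\beta_K)\in[M]^K$ uniformly and independently of $h$. Define the $KL$-bit table
$$T_{\boldsymbol\beta}=\big(H(\beta_i,p)\big)_{i\in[K],\,p\in[L]}.$$
Let $w_{i,p}$ be the largest $w$ satisfying $Q((\beta_i,p),w)$. Its last bit is the $(i,p)$ entry of the table.

There are $K+1$ slots, all marked. The statement in a slot is specified by a *name*.

- A name for slot 0 is a 3-CNF $\chi$ on $v$ variables, and its statement is $\chi$.
- A name for slot $i\in[K]$ is a pair $(p,t)\in[L]\times\{0,1\}^q$. Its statement is the circuit in $w$ that checks $Q((\beta_i,p),w)$ and $w\ge t$.

Names and statements have polylogarithmic length, so they fit in $\lambda$ bits. A name is *true* if its statement is satisfiable. The name $(p,t)$ is true exactly when $t\le w_{i,p}$, and then $w_{i,p}$ is a witness.

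Let $\psi$ be an unsatisfiable formula of length $r$, chosen in Section 6.4. An input to our function consists of a *body* and a seal $\pi$. The body specifies a set $A\subseteq[K]$, a list $\mathbf z$, and a name and a ciphertext for each slot. Slots in $A$ count as empty. The others, including slot 0, are *active*.

The reduction outputs $1^s$ and the following circuit $F$.

> Output 0 unless $(A,\mathbf z)$ is admissible and $\mathsf{Ver}_\psi$ accepts the slots with $\pi$. Otherwise, find a witness for slot 0 by exhaustive search and output the decryption of that slot.

Since $2^v=\mathsf{poly}(\lambda)$, the reduction takes polynomial time. It never evaluates $H$. By Lemma 10, $F$ has $n\le KB^2=B^{u+2}$ variables. Hence
$$S/s=B^{u-4}\ge n^{1-6/(u+2)}\ge n^{1-\varepsilon}.\tag{1}$$

**Lemma 16** (Completeness)**.** *If $\exists y\forall z\ \varphi(y,z)=1$, then $\mathsf{CC}(F)\le s$ for every $h$ and $\boldsymbol\beta$.*

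*Proof.* Fix such a $y$. If $(A,\mathbf z)$ is admissible, then $y$ does not survive $A$, so some slot in $I(y)$ is active. If the seal is also accepted, then all active slots have true names and encrypt the same bit.

So we can compute $F$ by performing the two checks and decrypting the first active slot $i\in I(y)$. For this we look up $w_{i,p}$ in a hardwired table, using $O(Lq)$ gates for each $i\in I(y)$. The total size is
$$L+O(KB^2)+3\lambda B\cdot O(Lq+\lambda^a)\le B^2L.\qquad\square$$

## 6.3 Reconstructing the Table

We define a decoder with short inputs and show that few tables are in its range. We then show that, when seals can be simulated, a small circuit predicting the labels puts $T_{\boldsymbol\beta}$ in that range.

**Tests.** Let $D$ be a randomized circuit of size at most $2S$ that takes a body as input. A *test* $\tau$ consists of a slot index $i$ and a body. For a name $\nu$ of slot $i$, let $P_b(\tau,\nu)$ be the probability that $D$ outputs 1 after slot $i$ is overwritten by $\nu$ and a fresh encryption of $b$ under its statement. Put
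$$\Delta(\tau,\nu)=P_1(\tau,\nu)-P_0(\tau,\nu),\qquad\theta=\frac1{4(K+1)}.$$

There are $2^{\mathsf{poly}(K)}$ choices of $(D,\boldsymbol\beta,\tau,\nu)$. By Hoeffding's inequality and a union bound, one list of $\mathsf{poly}(K)$ coin strings estimates $\Delta$ within $\theta/4$ for all these choices. Fix such a list. Say that $\tau$ *accepts* $\nu$ if the estimate is at least $\theta/2$. Then:

- a test accepts every name with $\Delta(\tau,\nu)\ge\theta$;
- no test accepts a false name, by the security of witness encryption.

**The decoder.** For $t\in\{0,1\}^q$, let $\mathsf{Next}(t)$ contain the strings obtained by changing one 0 of $t$ to 1 and setting all later bits to 0.

The circuit $\mathsf{Rec}$ takes $2KL/B$ input bits. They encode $D$, $\boldsymbol\beta$, a sequence of tests for slots in $[K]$, a set $A$, and a row of $L$ bits for each $i\in[K]\setminus A$. It proceeds as follows.

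1. Initialize $t_{i,p}=0^q$ for all $i$ and $p$.
2. *Apply* the tests in order. To apply a test for slot $i$, replace each $t_{i,p}$ by the largest $t\in\mathsf{Next}(t_{i,p})$ for which the test accepts $(p,t)$, if there is one.
3. Output a table whose $(i,p)$ entry is the last bit of $t_{i,p}$ when $i\in A$. Copy the other rows from the input.

This circuit has size $K^{O(1)}$. The exponent is absolute, because $\mathsf{Enc}$ has size at most $K$ and the choices of $H$ and $v$ affect only polylogarithmic factors. Fix $e_1>e_0$ so that $K^{e_1}$ bounds both the size of $\mathsf{Rec}$ and the size of the OR of any $K^2$ tests on a common name.

Call $\boldsymbol\beta$ *compressible* if $T_{\boldsymbol\beta}$ is in the range of $\mathsf{Rec}$.

**Lemma 17.** *Fewer than a quarter of all tuples $\boldsymbol\beta$ are compressible.*

*Proof.* Suppose otherwise. We greedily cover most of the $M$ blocks by compressible tuples.

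Let the uncovered blocks have density $\mu\ge1/B$. Since $M\ge K^4$, a random tuple has distinct entries with probability $1-o(1)$. By a Chernoff bound, it has at least $\mu K/2$ uncovered entries with probability $1-o(1)$. Some compressible tuple therefore has both properties. Selecting it multiplies $\mu$ by at most $1-K/(2M)$. After $O((M/K)\log B)$ selections, fewer than $M/B$ blocks remain uncovered.

Store a decoder input for each selected tuple, and store the uncovered blocks in full. For every block, also store a pointer to its location in this data. The number of stored bits is
$$O\!\left(\frac MK\log B\right)\cdot\frac{2KL}B+\frac NB+O(M\ell)=O\!\left(\frac{N\log B}B\right).$$
Looking up an entry of a hardwired table takes a number of gates linear in the total length of the table. Thus a constant number of lookups, one copy of $\mathsf{Rec}$ and a final selection compute $H$ in size
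$$O(N\log B/B)+O(K^{e_1})<N/\sqrt B.$$
This contradicts the choice of $H$. □

In the rest of this subsection, $\psi$ is any formula of length $r$. Given $A$, $\mathbf z$, true names for the active slots and a bit $b$, form an *honest input* as follows. Encrypt $b$ freshly in every active slot and fill the empty slots with zeros. Then apply $\mathsf{Seal}_\psi$, using the witnesses $w_{i,p}$ and the first satisfying assignment of $\chi$.

Call $C$ *good* for $(\psi,\boldsymbol\beta)$ if every proper $A$ has some $\mathbf z$ with the following property: for all true names and both bits $b$, the circuit $C$ outputs $b$ on the honest input with probability at least $0.9$. This definition mentions neither $\varphi$ nor $h$.

**Lemma 18** (Reconstruction)**.** *If $\psi$ is satisfiable and some circuit $C$ of size at most $S$ is good for $(\psi,\boldsymbol\beta)$, then $\boldsymbol\beta$ is compressible.*

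*Proof.* Let $D$ take a body, attach a seal from $\mathsf{Sim}$, and run $C$. Its size is at most $2S$. By Lemma 10, it outputs $b$ with probability at least $0.8$ on the bodies of the honest inputs in the definition of goodness.

**Claim 19.** *Let $A$ be proper. For each active slot $i$, let $U_i$ be a nonempty set of true names. Then for some active $i$, a test for slot $i$ accepts at least a $\theta$ fraction of $U_i$.*

*Proof of Claim 19.* Take the list $\mathbf z$ that goodness provides for $A$. Draw the names independently and uniformly from the sets $U_i$. Changing all encrypted bits from 0 to 1 increases $\Pr[D=1]$ by at least $0.6$.

Change them one at a time. At some slot $i$, the increase is at least $0.6/(K+1)\ge2\theta$. By averaging, fix the contents of the other slots so that this remains true. This gives a test $\tau$ with $\mathbb E_{\nu\in U_i}\Delta(\tau,\nu)\ge2\theta$. Since $\Delta\le1$, at least a $\theta$ fraction of $U_i$ has $\Delta\ge\theta$. □

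We build a sequence of tests. We maintain the decoder's values $t_{i,p}$ and a set $Z$ of 3-CNFs, initially empty. Since tests accept only true names, we always have $t_{i,p}\le w_{i,p}$.

When $t_{i,p}\ne w_{i,p}$, let $t^+_{i,p}$ be the member of $\mathsf{Next}(t_{i,p})$ obtained by changing the first bit on which the two strings differ. Then $t^+_{i,p}\le w_{i,p}$. Define
$$A=\{i:t_{i,p}=w_{i,p}\text{ for all }p\},\qquad U_i=\{(p,t^+_{i,p}):t_{i,p}\ne w_{i,p}\},$$
and let $U_0$ be the set of satisfiable 3-CNFs outside $Z$.

While $A$ is proper and $U_0$ is nonempty, take a test from Claim 19. If it is for slot 0, add all names it accepts to $Z$. Otherwise, apply it as the decoder does.

*Number of rounds.* A round for slot 0 multiplies $|U_0|$ by at most $1-\theta$. There are therefore $O(v^3/\theta)\le K^2$ such rounds.

For $i\in[K]$, let $\Phi_i$ be the sum over $p$ of $q$ minus the length of the common prefix of $t_{i,p}$ and $w_{i,p}$. These common prefixes never shrink, because $t_{i,p}$ only increases and never exceeds $w_{i,p}$. If $(p,t^+_{i,p})$ is accepted, the new value lies between $t^+_{i,p}$ and $w_{i,p}$, so the common prefix grows. Hence a round for slot $i$ lowers $\Phi_i$ by at least $\theta|U_i|\ge\theta\Phi_i/q$.

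Initially $\Phi_i\le qL$, so there are $O((q/\theta)\log(qL))$ rounds for slot $i$. The whole process stops within $K^2\,\mathsf{polylog}(\lambda)$ rounds.

*Outcome.* Suppose $U_0$ becomes empty. Then the OR of the tests for slot 0 decides 3-SAT on $v$ variables in size $K^{e_1}<2^{\delta v}$, contradicting (ETH). So the process ends with $|A|>(1-1/B)K$.

Give $\mathsf{Rec}$ the circuit $D$, the tuple $\boldsymbol\beta$, the tests for slots in $[K]$, the final set $A$, and the rows of $T_{\boldsymbol\beta}$ outside $A$. The rows take fewer than $KL/B$ bits. The rest takes
$$O(S\log S)+O(K\ell)+K^3B^2\,\mathsf{polylog}(\lambda)=o(KL/B)$$
bits. This fits in the decoder's input, and the output is $T_{\boldsymbol\beta}$. □

## 6.4 Proof of Theorem 3

It remains to choose $\psi$ and prove soundness. Define a nondeterministic machine $\mathcal N$ as follows. On input $\psi$, it finds the power of two $\lambda$ with $|\psi|=KB$, and rejects if there is none. It then does the following.

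1. Guess a set containing at least a quarter of all tuples $\boldsymbol\beta$.
2. For each guessed tuple, guess a circuit of size at most $S$, and a list $\mathbf z$ for every proper $A$.
3. Using Lemma 6, estimate every probability in the definition of goodness. Accept if all estimates are at least $0.95$.

There are $2^{O(K\lambda)}$ combinations of tuples, sets and names. The required witnesses can be found by exhaustive search in quasipolynomial time. So $\mathcal N$ runs in time $2^{O(K\lambda)}$.

If $\mathcal N$ accepts a sufficiently long satisfiable formula, then Lemma 18 makes a quarter of all tuples compressible, contradicting Lemma 17. We may therefore apply Lemma 7. Choose the constant $\gamma<1$ with $r^\gamma=K\lambda^2$. By (STRONG PC), there is a P-uniform sequence of unsatisfiable formulas $\psi_r$ that $\mathcal N$ does not accept for any large $r$. The reduction uses $\psi=\psi_r$.

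Suppose now that $\forall y\exists z\ \varphi(y,z)=0$, and that $h$ satisfies Lemma 15. For every proper $A$, we can make $(A,\mathbf z)$ admissible by listing a refuting $z$ for each survivor of length $\lambda$. With this $\mathbf z$, any circuit computing $F$ outputs $b$ on every honest input for $b$.

If $\mathsf{CC}(F)\le S$ held for a quarter of all tuples $\boldsymbol\beta$, then $\mathcal N$ would accept $\psi_r$. Hence
$$\Pr_{h,\boldsymbol\beta}[\mathsf{CC}(F)>S]\ge\tfrac34-2^{-K}\ge\tfrac23.$$
Together with Lemma 16 and inequality (1), this proves the theorem for MEC. The sampler $x\mapsto(x,F(x))$ gives the result for ImpMCSP. □

# 7 Open Questions

What is the complexity of factors between the two ranges, such as $n/\log^2n$? Can Theorem 3 be proved without (NEAR-MAX), or with (PC) in place of (STRONG PC)? Does formula minimization have a second phase that is also complete for $\mathsf{promise\text{-}S_2P}$?
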